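\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb C}
\newcommand{\BP}{\mathbb P}
\newcommand{\ur}{\underline{\mathbf R}}
\newcommand{\ot}{\otimes}
\newcommand{\dg}{\trianglerighteq}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mnlm}{M_{\langle n,l,m\rangle}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[On the border rank of $n\times l$ by $l\times m$ matrix multiplication]{On the border rank of $n\times l$ by $l\times m$ matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

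\begin{abstract}
We prove that for all fixed $l,m\geq 2$ the complex matrix multiplication tensor $\Mnlm$ has border rank $(l+m-1)n+O(1)$ as $n\to\infty$. Thus the Koszul flattening lower bound $(l+m-1)n$ is sharp up to an additive constant depending only on $l$ and $m$. We also show that this lower bound is not attained unless $l+m-2$ divides $(m-1)n$.
\end{abstract}

\maketitle

\section{Introduction}

Geometry gives lower bounds for the border rank of whole families of matrix multiplication tensors, whereas good algorithms for multiplying by a small matrix have mostly been found one at a time, by computer. Landsberg and Ryder \cite{LR} looked for the geometry in these algorithms, with a view to constructing new ones. Their test case was the product of an $n\times 2$ matrix by a $2\times 2$ matrix, where they expected the lower bound $3n$ to be correct up to an additive constant. In this paper we prove that the corresponding lower bound is correct up to an additive constant for a second matrix of any fixed size.

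The {\it rank} of a tensor $T\in A\ot B\ot C$ is the least number of terms $a\ot b\ot c$ with sum $T$. Its {\it border rank} $\ur(T)$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. Let $\Mnlm$ be the tensor of the product of an $n\times l$ matrix by an $l\times m$ matrix, over $\BC$.

\begin{theorem}\label{main}
For all $l,m\geq 2$ and $n\geq 1$,
$$
(l+m-1)n\ \leq\ \ur(\Mnlm)\ \leq\ (l+m-1)n+(2l+2m)^{l+m-1}.
$$
\end{theorem}

The lower bound comes from the Koszul flattenings of Landsberg and Ottaviani \cite{LO}. The contribution here is the upper bound. It gives, for example,
$$
\ur(M_{\langle n,2,3\rangle})=4n+O(1),\quad
\ur(M_{\langle n,3,3\rangle})=5n+O(1),\quad
\ur(M_{\langle n,4,4\rangle})=7n+O(1).
$$
The number $l+m-1$ is the rank of the product of a vector by an $l\times m$ {\it Hankel} matrix. So when a matrix is applied to many vectors, a general matrix costs asymptotically no more per vector than a Hankel matrix does. The additive constant is large, and the theorem does not improve the known algorithms for small $n$. In particular, for $l=m=2$ we obtain the growth rate expected in \cite{LR}, but not the bound $3n+1$ suggested there.

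For $n$ outside an arithmetic progression, some additive term is necessary:

\begin{theorem}\label{divthm}
Let $l,m\geq 2$. If $l+m-2$ does not divide $(m-1)n$, then
$$\ur(\Mnlm)\geq (l+m-1)n+1.$$
\end{theorem}

The algorithms behind Theorem \ref{main} build the $l\times m$ matrix one row or column at a time. A line in the space of $i\times j$ matrices lets us trade $i+j+1$ products by $i\times j$ matrices for $j$ products by an $i\times (j+1)$ matrix, and another line lets us trade them for $i$ products by an $(i+1)\times j$ matrix. The main point is that, when there are many products to compute, both trades can be made with the same inputs, up to a bounded loss. Starting from scalar multiplications and iterating, the exchange rate comes out to be exactly $l+m-1$.

We fix notation for matrix multiplication in \S\ref{mmult}. Earlier work and the lower bound are in \S\ref{bounds}. In \S\ref{families} and \S\ref{geom} we discuss degenerations and curves of matrices. The basic algorithm is constructed in \S\ref{split}, and it is iterated in \S\ref{iterate} to prove Theorem \ref{main}. In \S\ref{flat} we deduce a sharp bound for ranks of block matrices, and in \S\ref{bounded} we prove Theorem \ref{divthm}.

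\subsection*{Notation}
All vector spaces are complex and finite dimensional, and limits are taken in the Euclidean topology. Matrices act on row vectors, and $X^{\mathsf T}$ is the transpose of $X$. The integers $l,m\geq 2$ are fixed throughout, and
$$
\kappa:=l+m-1,\qquad \rho:=\binom{\kappa-1}{m-1}.
$$

\section{Matrix multiplication and block diagonal tensors}\label{mmult}

Let $B$ be the vector space with basis $y^j_k$, $1\leq j\leq l$, $1\leq k\leq m$. A {\it $B$-matrix} is a matrix whose entries are vectors in $B$. A $B$-matrix of size $i\times j$ is the same thing as a tensor in $\BC^i\ot B\ot \BC^j$, so it has a border rank. We write $X\oplus X'$ for the block diagonal $B$-matrix with blocks $X$ and $X'$, and $X^{\oplus n}$ for the one with $n$ blocks equal to $X$. Note that all the blocks share the factor $B$.

Let $Y=(y^j_k)$, a $B$-matrix of size $l\times m$. Then
$$
\Mnlm=\sum_{i=1}^n\sum_{j=1}^l\sum_{k=1}^m x^i_j\ot y^j_k\ot z^k_i=Y^{\oplus n}.
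$$

\section{Border rank bounds for $\Mnlm$}\label{bounds}

For $l=m=2$, Strassen's equations \cite{Str} give the lower bound $3n$. The algorithms of Bini, Capovani, Lotti and Romani \cite{BCLR}, Alekseev and Smirnov \cite{AS}, and Smirnov \cite{Sm15} give the upper bound $3n+\lceil n/7\rceil$, see \cite[\S 3]{LR}. The border rank is $7$ when $n=2$ \cite{Lan} and $10$ when $n=3$ \cite{CHL}. For $l=m=3$, Smirnov's border rank $20$ algorithm \cite{Sm13} gives $\frac{20}3n+O(1)$, against the lower bound $5n$ of \cite{LO}. In both cases the gap grows linearly with $n$. For large $m$, the theorem of Lotti and Romani \cite{LoRo} on rectangular exponents implies $\lim_{n\to\infty}\ur(M_{\langle n,m,m\rangle})/n=m^{1+o(1)}$. Theorem \ref{main} shows that this limit is $2m-1$.

We now recall the lower bound. Let $L$ be a linear map from $B$ to a space of matrices, such that $\rank L(b)\leq r$ for all $b\in B$. For a $B$-matrix $X$, let $L(X)$ be the block matrix obtained by applying $L$ to each entry. If $X$ is a tensor of rank one, then $\rank L(X)\leq r$. Matrix rank is subadditive and lower semicontinuous, so for all $X$,
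\begin{equation}\label{flatbound}
\rank L(X)\leq r\,\ur(X).
\end{equation}

Let $Q=\BC^\kappa$, with basis $e_1,\dots,e_\kappa$, and let $\phi\in\Hom(B,Q)$. The {\it Koszul flattening} $K_X(\phi)$ is $L(X)$ for the choice
$$
L(b):\Lambda^{m-1}Q\to\Lambda^mQ,\qquad \omega\mapsto \phi(b)\wedge\omega .
$$
Here $\rank L(b)\leq\rho$. Since $l\binom{\kappa}{m-1}=m\binom{\kappa}{m}=\kappa\rho$, the map
$$
K_Y(\phi):\BC^l\ot\Lambda^{m-1}Q\to \BC^m\ot\Lambda^mQ
$$
is given by a square matrix of size $\kappa\rho$. For $l=m$ the next statement is in \cite{LO}. We include a proof that covers all $l$ and $m$.

\begin{proposition}\label{lower}
There is a $\phi$ such that $K_Y(\phi)$ is invertible. Consequently $\ur(\Mnlm)\geq\kappa n$.
\end{proposition}

\begin{proof}
Choose distinct $\tau_1,\dots,\tau_\kappa\in\BC$, and set $a_k=(1,\tau_k,\dots,\tau_k^{l-1})$ and $c_k=(1,\tau_k,\dots,\tau_k^{m-1})$. The entries of $Y$ are a basis of $B$, so there is a $\phi$ that sends $Y$ to the Hankel matrix $\sum_k a_k\ot e_k\ot c_k$. For $S\subset\{1,\dots,\kappa\}$ with $|S|=m-1$, let $e_S\in\Lambda^{m-1}Q$ be the corresponding basis vector. Then
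$$
K_Y(\phi)(v\ot e_S)=\sum_{k\notin S}(v\cdot a_k)\,c_k\ot e_k\wedge e_S .
$$
This map factors through the vector space with a basis vector $[k,S]$ for each pair with $k\notin S$, by
$$
v\ot e_S\mapsto\sum_{k\notin S}(v\cdot a_k)[k,S],\qquad [k,S]\mapsto c_k\ot e_k\wedge e_S .
$$
The first map is a direct sum of $l\times l$ Vandermonde matrices, one for each $S$. Up to signs, the second is a direct sum of $m\times m$ Vandermonde matrices, one for each set $S\cup\{k\}$. So both are invertible. It follows that $K_{Y^{\oplus n}}(\phi)$ has rank $n\kappa\rho$, and we apply \eqref{flatbound}.
\end{proof}

\section{What is a degeneration of a family?}\label{families}

Our algorithms are limits in which the input tensor moves as well, so we define degeneration for sets of tensors. Let $\cS$ be a set of $B$-matrices. Write $\cS\dg X$ if $X$ is a limit of matrices $gSg'$, where $S\in\cS$ and $g,g'$ are scalar matrices of suitable sizes. All three of $g,S,g'$ may vary in the limit. Write $\cS\dg\cS'$ if $\cS\dg X$ for every $X\in\cS'$. A single matrix is regarded as a one element set, and $\cS\oplus\cS'$ is the set of all $S\oplus S'$ with $S\in\cS$ and $S'\in\cS'$.

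The following properties are immediate from the definition.
\begin{enumerate}
\item The matrices $X$ of a given size with $\cS\dg X$ form a closed set, and $\dg$ is transitive.
\item If $\cS\dg X$ and $\cS'\dg X'$, then $\cS\oplus\cS'\dg X\oplus X'$.
\item If $\cS\dg X$ and every element of $\cS$ has border rank at most $r$, then $\ur(X)\leq r$.
\item We may delete, permute and rescale rows and columns.
\end{enumerate}
Also, a block triangular matrix degenerates to its block diagonal part, because
\begin{equation}\label{triang}
\begin{pmatrix}1&0\\0&\eps\end{pmatrix}
\begin{pmatrix}X&0\\X''&X'\end{pmatrix}
\begin{pmatrix}1&0\\0&\eps^{-1}\end{pmatrix}
=\begin{pmatrix}X&0\\ \eps X''&X'\end{pmatrix}.
\end{equation}

A {\it curve of degree at most $d$} will mean a $B$-matrix $X(s)$ whose entries are polynomials in $s$ of degree at most $d$, with coefficients in $B$. The families we use are
$$
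\cC(i,j;d,N):=\Big\{\bigoplus_{k=1}^N X(s_k)\Big\},
$$
where $X$ ranges over the curves of $i\times j$ matrices of degree at most $d$, and $s_1,\dots,s_N$ range over $\BC$. The $s_k$ need not be distinct. The elements of $\cC(1,1;d,N)$ are diagonal $N\times N$ matrices, so they are tensors of rank at most $N$. Our goal is to show $\cC(1,1;d,N)\dg Y^{\oplus n}$ for some $d$ and some $N=\kappa n+O(1)$.

\section{On the geometry of curves of matrices}\label{geom}

We first move points along a curve, using classical interpolation. The cost depends on the degree of the curve and not on the number of points.

\begin{lemma}\label{interp}
Let $X$ be a curve of degree at most $d$. Let $s_1,\dots,s_{N+d}\in\BC$ be distinct, and let $\sigma_1,\dots,\sigma_N\in \BC$ be arbitrary. Then
$$
\bigoplus_{k=1}^{N+d}X(s_k)\ \dg\ \bigoplus_{a=1}^N X(\sigma_a).
$$
\end{lemma}

\begin{proof}
By property (1) we may assume that the $\sigma_a$ are distinct. Let $f_1,\dots,f_N$ be the Lagrange interpolation polynomials for the $\sigma_a$, and let $p_1,\dots,p_{N+d}$ be those for the $s_k$. Since $f_aX$ has degree less than $N+d$,
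$$
\sum_{k=1}^{N+d} f_a(s_k)\,X(s_k)\,p_k(\sigma_{a'})=f_a(\sigma_{a'})X(\sigma_{a'})=\delta_{aa'}X(\sigma_a).
$$
So we may take the block matrices $g=(f_a(s_k)I)_{a,k}$ and $g'=(p_k(\sigma_{a'})I)_{k,a'}$.
\end{proof}

Next consider a line $X(t)=X_0+tX_1$ of scalar matrices or of $B$-matrices. Define the block matrices
$$
\Gamma_j(X)=\begin{pmatrix}X_0&X_1&&\\&\ddots&\ddots&\\&&X_0&X_1\end{pmatrix},
\qquad
\Gamma'_i(X)=\begin{pmatrix}X_1&&\\X_0&\ddots&\\&\ddots&X_1\\&&X_0\end{pmatrix}.
$$
The first has $j\times(j+1)$ blocks and the second has $(i+1)\times i$ blocks. Both depend linearly on $X$. Note that $\Gamma_j(X)$ is the matrix of $f(t)\mapsto f(t)X(t)$, acting on row vectors of polynomials of degree less than $j$.

\begin{lemma}\label{pencil}
Let $X(t)$ be a line of $B$-matrices, let $i,j\geq 1$ and $q=i+j+1$, and let $s\neq 0$. Then
$$
\bigoplus_{u^q=s}X(u)\ \dg\ \Gamma_j(X)\oplus\Gamma'_i(X).
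$$
\end{lemma}

\begin{proof}
Let $J$ be the $q\times q$ matrix with ones just above the diagonal, $s$ in the lower left corner, and zeros elsewhere. Its eigenvalues are the $q$ distinct roots of $u^q=s$. Hence the left hand side is equivalent, by changes of bases, to
$$
I\ot X_0+J\ot X_1=
\begin{pmatrix}X_0&X_1&&\\&X_0&\ddots&\\&&\ddots&X_1\\sX_1&&&X_0\end{pmatrix}.
$$
Separate the first $j$ block rows from the last $i+1$, and the first $j+1$ block columns from the last $i$. The upper right part is zero, the upper left part is $\Gamma_j(X)$, and the lower right part is $\Gamma'_i(X)$. Now use \eqref{triang}.
\end{proof}

There are two kinds of special lines, one adapted to each summand. Let $\pi_j(t)$ be the $(j+1)\times j$ scalar matrix with $-t$ on the diagonal, $1$ just below the diagonal, and zeros elsewhere. Thus
$$
(f_0,\dots,f_j)\,\pi_j(t)=(f_1-tf_0,\ \dots,\ f_j-tf_{j-1}).
$$

\begin{lemma}\label{special}
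Let $Z$ and $Z'$ be $B$-matrices of sizes $i\times(j+1)$ and $(i+1)\times j$. Then $Z\pi_j(t)$ and $\pi_i(t)^{\mathsf T}Z'$ are lines of $i\times j$ matrices, and
$$
\Gamma_j(Z\pi_j)\dg Z^{\oplus j},\qquad \Gamma'_i(\pi_i^{\mathsf T}Z')\dg (Z')^{\oplus i}.
$$
\end{lemma}

\begin{proof}
We have $\Gamma_j(Z\pi_j)=Z^{\oplus j}\,\Gamma_j(\pi_j)$, and $\Gamma_j(\pi_j)$ is a square scalar matrix of size $j(j+1)$. An element of its kernel is a vector $(f_0,\dots,f_j)$ of polynomials of degree less than $j$ with $f_k=t^kf_0$ for all $k$. The case $k=j$ forces $f_0=0$. So $\Gamma_j(\pi_j)$ is invertible, which gives the first assertion.

Similarly $\Gamma'_i(\pi_i^{\mathsf T}Z')=\Gamma'_i(\pi_i^{\mathsf T})\,(Z')^{\oplus i}$. Reversing the order of the block rows and of the block columns turns $\Gamma'_i(\pi_i^{\mathsf T})$ into $\Gamma_i(\pi_i)^{\mathsf T}$, which is invertible.
\end{proof}

\begin{remark}
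Lemma \ref{pencil} expresses the cohomology sequence of a divisor of degree $q$ on $\BP^1$. The two summands are the maps that $X$ induces on $H^0$ and on $H^1$. Block triangular degenerations of polynomial multiplication also appear in the recent proof that the exponent of matrix multiplication is at most $9/4$ \cite{OAI}, as does the use of polynomial multiplication to separate summands that share a factor; see \cite[\S 1.1]{ABZ}. Lemma \ref{pencil} and the construction of the next section are in the same spirit, although we use no result of those papers.
\end{remark}

\section{The splitting algorithm}\label{split}

Lemma \ref{pencil} produces both summands from the same line, but Lemma \ref{special} asks for a different line for each. We therefore use a one parameter family of lines, which is close to the first kind for bounded values of the parameter and close to the second kind for very large values. Lemma \ref{interp} then lets us move the two summands to different parts of the family.

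Let $Z(s)$ and $Z'(s)$ be curves of degree at most $d$, of sizes $i\times(j+1)$ and $(i+1)\times j$. For $\eps\neq 0$, define the $i\times j$ matrix
\begin{equation}\label{Xeps}
X_\eps(s,t):=Z(s)\,\pi_j(t)+\eps\, s^{d+1}\,\pi_i(t)^{\mathsf T}Z'(\eps^2s).
\end{equation}
It has degree at most $2d+1$ in $s$ and at most $1$ in $t$. For each fixed $\sigma\in\BC$,
\begin{align}
\lim_{\eps\to0}X_\eps(\sigma,t)&=Z(\sigma)\,\pi_j(t),\label{near}\\
\lim_{\eps\to0}\eps^{2d+1}X_\eps(\eps^{-2}\sigma,t)&=\sigma^{d+1}\,\pi_i(t)^{\mathsf T}Z'(\sigma).\label{far}
\end{align}
In \eqref{far} the first term of \eqref{Xeps} disappears because $Z(\eps^{-2}\sigma)=O(\eps^{-2d})$.

\begin{theorem}\label{splitthm}
Let $i,j,N\geq 1$ and $d\geq 0$, and set $q=i+j+1$. Then
$$
\cC\big(i,j;\,q(2d+1)+1,\ q(N+3d+1)\big)\ \dg\ \cC(i,j+1;d,jN)\oplus\cC(i+1,j;d,iN).
$$
\end{theorem}

\begin{proof}
Write $\cC$ for the family on the left. An element of the family on the right is given by curves $Z,Z'$ as above, together with $jN$ points on the first and $iN$ points on the second. Form $X_\eps$ from these two curves.

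Fix distinct nonzero numbers $s_1,\dots,s_{N+3d+1}$. The curve $u\mapsto X_\eps(u^q,u)$ has degree at most $q(2d+1)+1$. Evaluating it at all the $q$-th roots of all the $s_k$ shows that
$$
S_\eps:=\bigoplus_{k=1}^{N+3d+1}\ \bigoplus_{u^q=s_k}X_\eps(s_k,u)
$$
belongs to $\cC$. Put $G_\eps(s)=\Gamma_j(X_\eps(s,\cdot))$ and $G'_\eps(s)=\Gamma'_i(X_\eps(s,\cdot))$. Lemma \ref{pencil}, applied for each $k$, gives
$$
S_\eps\ \dg\ \bigoplus_{k=1}^{N+3d+1}G_\eps(s_k)\ \oplus\ \bigoplus_{k=1}^{N+3d+1}G'_\eps(s_k).
$$

Both $G_\eps$ and $G'_\eps$ are curves of degree at most $2d+1$. Fix distinct nonzero numbers $\sigma_1,\dots,\sigma_{N+d}$. Apply Lemma \ref{interp} to the first sum with the points $\sigma_a$, and to the second sum with the points $\eps^{-2}\sigma_a$. After rescaling the second sum we have, for every $\eps\neq0$,
$$
\cC\ \dg\ \bigoplus_{a=1}^{N+d}G_\eps(\sigma_a)\ \oplus\ \bigoplus_{a=1}^{N+d}\eps^{2d+1}G'_\eps(\eps^{-2}\sigma_a).
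$$
Let $\eps\to0$. By \eqref{near}, \eqref{far} and property (1) of \S\ref{families},
$$
\cC\ \dg\ \bigoplus_{a=1}^{N+d}\Gamma_j\big(Z(\sigma_a)\pi_j\big)\ \oplus\ \bigoplus_{a=1}^{N+d}\sigma_a^{d+1}\,\Gamma'_i\big(\pi_i^{\mathsf T}Z'(\sigma_a)\big).
$$
Since the $\sigma_a$ are nonzero, Lemma \ref{special} now gives
$$
\cC\ \dg\ \Big(\bigoplus_{a=1}^{N+d}Z(\sigma_a)\Big)^{\oplus j}\oplus\Big(\bigoplus_{a=1}^{N+d}Z'(\sigma_a)\Big)^{\oplus i}.
$$

Finally, divide the given points into $j$ groups of $N$ points on $Z$ and $i$ groups of $N$ points on $Z'$. By Lemma \ref{interp}, each of the $i+j$ sums in parentheses degenerates to the sum over one of these groups.
\end{proof}

\section{$\Mnlm$}\label{iterate}

Let $\nu(i,j;d,N)$ be the largest $n\geq 0$ such that $\cC(i,j;d,N)\dg Y^{\oplus n}$. It is finite by property (3) of \S\ref{families}, and it is nondecreasing in $d$ and in $N$. Theorem \ref{splitthm} implies that for $q=i+j+1$ and $N\geq 1$,
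\begin{equation}\label{nurec}
\nu\big(i,j;\,q(2d+1)+1,\,q(N+3d+1)\big)\geq \nu(i,j+1;d,jN)+\nu(i+1,j;d,iN).
\end{equation}
We apply this until a block has $l$ rows or $m$ columns. Such blocks can be assembled into copies of $Y$ directly.

\begin{lemma}\label{boundary}
For $1\leq i\leq l$, $1\leq j\leq m$ and $N\geq0$,
$$
\nu(l,j;m-1,N)\geq j\lfloor N/m\rfloor,\qquad \nu(i,m;l-1,N)\geq i\lfloor N/l\rfloor .
$$
\end{lemma}

\begin{proof}
For $1\leq k\leq m$, let $Y_k$ be the $l\times j$ matrix formed by the columns of $Y$ numbered $k+1,\dots,k+j$ modulo $m$. Each column of $Y$ occurs in exactly $j$ of the $Y_k$. Choose distinct $\tau_1,\dots,\tau_m\in\BC$. Given row vectors $x_0,\dots,x_{j-1}\in\BC^l$, put $x(\tau)=\sum_a x_a\tau^a$. For each column $y$ of $Y$, the products $x(\tau_1)Y_1,\dots,x(\tau_m)Y_m$ contain the values of $x(\tau)y$ at $j$ distinct points. This polynomial has degree less than $j$, so its coefficients $x_ay$ are fixed linear combinations of those values. In other words,
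$$
Y^{\oplus j}=g\,(Y_1\oplus\cdots\oplus Y_m)\,g'
$$
for some scalar matrices $g,g'$.

There is a curve $X$ of degree at most $m-1$ with $X(\tau_k)=Y_k$ for all $k$. Using each $\tau_k$ exactly $\lfloor N/m\rfloor$ times gives the first inequality. The same argument with rows and columns exchanged gives the second.
\end{proof}

In view of \eqref{nurec} and Lemma \ref{boundary}, the number of copies of $Y$ obtained per $i\times j$ block should be the number $w(i,j)$ defined as follows. For $1\leq i<l$ and $1\leq j<m$, set
\begin{equation}\label{wdef}
w(l,j)=\frac jm,\qquad w(i,m)=\frac il,\qquad
w(i,j)=\frac{i\,w(i+1,j)+j\,w(i,j+1)}{i+j+1}.
\end{equation}
By downward induction on $i+j$, all these numbers lie between $0$ and $1$.

\begin{lemma}\label{weight}
$w(1,1)=1/\kappa$.
\end{lemma}

\begin{proof}
Expanding \eqref{wdef} expresses $w(1,1)$ as a sum over lattice paths that start at $(1,1)$ and stop on first reaching $i=l$ or $j=m$. Along any path from $(1,1)$ to $(i,j)$, the product of the coefficients is $2(i-1)!\,(j-1)!/(i+j)!$.

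A path that stops at $(l,j)$, with $1\leq j\leq m-1$, arrives from $(l-1,j)$. There are $\binom{l+j-3}{j-1}$ such paths. Together they contribute
$$
\frac jm\cdot\frac{2(l-1)}{(l+j)(l+j-1)(l+j-2)}=\frac{P_j-P_{j-1}}m,
\qquad\text{where } P_j:=\frac{j(j+1)}{(l+j)(l+j-1)}.
$$
The sum over $j$ telescopes to $P_{m-1}/m=\frac{m-1}{\kappa(\kappa-1)}$. By symmetry, the paths that stop on $j=m$ contribute $\frac{l-1}{\kappa(\kappa-1)}$. These add up to $1/\kappa$, since $l+m-2=\kappa-1$.
\end{proof}

It remains to add up the losses. Set $\theta=2l+2m=2\kappa+2$, so that $\theta\geq 8$.

\begin{proposition}\label{induct}
Let $1\leq i\leq l$ and $1\leq j\leq m$, with $h:=l+m-i-j\geq1$. Then for all $N\geq 0$,
$$
\nu(i,j;\theta^h,N)\geq w(i,j)N-2\theta^h .
$$
\end{proposition}

\begin{proof}
We use induction on $h$. If $i=l$ or $j=m$, the claim follows from Lemma \ref{boundary}, because $l,m\leq\theta^h$. This includes the case $h=1$.

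Suppose $i<l$ and $j<m$, so that $h\geq2$. Put $q=i+j+1$ and $d=\theta^{h-1}$. Since $q\leq\kappa$ and $d\geq\theta\geq 8$, we have
\begin{equation}\label{consts}
q(2d+1)+1\leq\theta^h,\qquad q(3d+2)\leq\tfrac32\theta^h,\qquad 4d\leq\tfrac12\theta^h .
\end{equation}
Let $N'=\lfloor N/q\rfloor-3d-1$. If $N'\geq1$, then monotonicity, \eqref{nurec} and the induction hypothesis give
\begin{align*}
\nu(i,j;\theta^h,N)&\geq\nu(i,j+1;d,jN')+\nu(i+1,j;d,iN')\\
&\geq\big(j\,w(i,j+1)+i\,w(i+1,j)\big)N'-4d\\
&=w(i,j)\,qN'-4d .
\end{align*}
If $N'\leq0$ the resulting inequality holds as well, since $\nu\geq0$. Now $qN'\geq N-q(3d+2)$ and $0\leq w(i,j)\leq1$, so the claim follows from \eqref{consts}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Proposition \ref{lower}. For the upper bound, apply Proposition \ref{induct} with $i=j=1$, $h=\kappa-1$ and $N=\kappa(n+2\theta^{\kappa-1})$. By Lemma \ref{weight} we obtain
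$$
\cC(1,1;\theta^{\kappa-1},N)\dg Y^{\oplus n}.
$$
Every element of this family is a tensor of rank at most $N$. Therefore
$$
\ur(\Mnlm)\leq N=\kappa n+2\kappa\,\theta^{\kappa-1}\leq\kappa n+\theta^\kappa .\qedhere
$$
\end{proof}

\begin{remark}
Here is the count for $l=m=3$, per $30$ scalar multiplications and ignoring the bounded losses. Write $[i,j]$ for a block of size $i\times j$. The successive splittings are
\begin{align*}
30[1,1]&\ \longrightarrow\ 10[1,2]+10[2,1]\ \longrightarrow\ 5[1,3]+5[2,2]+5[3,1]\\
&\ \longrightarrow\ 5[1,3]+2[2,3]+2[3,2]+5[3,1].
\end{align*}
Lemma \ref{boundary} converts the last sum into $\frac53+\frac43+\frac43+\frac53=6$ copies of $Y$.
\end{remark}

\begin{remark}
The limits in the construction cannot in general be removed. The rank of $M_{\langle n,2,2\rangle}$ is at least $\frac72n$ by a theorem of Shitov \cite{Shi}, see also \cite[\S2]{Yang}. For $n\geq m$, Yang \cite[Thms.~1, 2]{Yang} shows that the rank of $M_{\langle n,2,m\rangle}$ is at least $\frac{24}5n$ if $m=3$, and at least $(m+2)n$ if $m\geq4$. Thus for $l=2$ and every fixed $m\geq 2$, the difference between rank and border rank grows linearly with $n$.
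\end{remark}

\section{Brief remarks on flattenings}\label{flat}

Theorem \ref{main} has a consequence in linear algebra that does not mention tensors. Let $\mathcal X$ be a linear space of matrices, all of rank at most $r$. The $l\times m$ block matrices with blocks in $\mathcal X$ form a {\it blow-up} of $\mathcal X$. A lemma of Flanders bounds their rank by $(l+m)r$, see \cite{FR,DM} and compare \cite[Thm.~2.9]{KMW}. For $l=m$, Derksen and Makam \cite[\S4]{DM} use Koszul maps to reach $(2m-1)r$. We can now give the exact answer.

\begin{corollary}\label{blowup}
Let $l,m\geq2$, and let $\mathcal X$ be a linear space of complex matrices, all of rank at most $r$. Then every $l\times m$ block matrix with blocks in $\mathcal X$ has rank at most $(l+m-1)r$. For each $l$ and $m$, equality is attained for some $\mathcal X$ with $r=\rho$.
\end{corollary}

\begin{proof}
Such a block matrix is $L(Y)$ for a linear map $L:B\to\mathcal X$. By \eqref{flatbound} and Theorem \ref{main},
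$$
n\,\rank L(Y)=\rank L(Y^{\oplus n})\leq r(\kappa n+\theta^\kappa)
$$
for all $n$. Divide by $n$ and let $n\to\infty$. Equality holds for the Koszul flattening of Proposition \ref{lower}.
\end{proof}

Hence, for every $n$ and whatever the linear map $L$ on $B$, the inequality \eqref{flatbound} cannot prove a lower bound for $\ur(\Mnlm)$ larger than $(l+m-1)n$. In particular, the bound $2n^2-n$ of \cite{LO} for square matrices is the best that any flattening of this one-factor form can give. The stronger bounds in \cite{LM,CHL} use further methods.

\section{Remarks on the additive constant}\label{bounded}

If the lower bound is attained, the Koszul flattening of a nearby tensor of rank $\kappa n$ is a product of two square matrices, so its determinant factors. We use this to prove Theorem \ref{divthm}. For a $B$-matrix $X$ of size $ln\times mn$, put $\Delta_X(\phi)=\det K_X(\phi)$. This is a form of degree $n\kappa\rho$ on $\Hom(B,Q)$, possibly zero, and it depends continuously on $X$. With suitably ordered bases, $\Delta_{Y^{\oplus n}}=\Delta_Y^n$.

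The first lemma is an instance of the known determinantal formulas for resultants, cf.\ \cite{WZ}.

\begin{lemma}\label{chow}
The form $\Delta_Y$ is irreducible.
\end{lemma}

\begin{proof}
The points $[\alpha Y\beta^{\mathsf T}]$, for nonzero $\alpha\in\BC^l$ and $\beta\in\BC^m$, form the Segre variety $Seg(\BP^{l-1}\times\BP^{m-1})\subset\BP B$. It has dimension $\kappa-1$ and degree $\rho$. A map $\phi\in\Hom(B,Q)$ is a $\kappa$-tuple of linear forms on $B$. The tuples with a common zero on the Segre variety form an irreducible hypersurface. Its equation is the Chow form, which has degree $\rho$ in each of the $\kappa$ linear forms \cite[Ch.~3]{GKZ}.

Suppose $\phi(\alpha Y\beta^{\mathsf T})=0$. Then the images under $\phi$ of the $m$ entries of $\alpha Y$ are linearly dependent, so they lie in an $(m-1)$-plane of $Q$. If $\omega$ is the wedge product of a basis of this plane, then $\alpha\ot\omega$ is in the kernel of $K_Y(\phi)$. Thus the Chow form divides $\Delta_Y$. Both have degree $\kappa\rho$, and $\Delta_Y\neq0$ by Proposition \ref{lower}, so they agree up to a nonzero scalar.
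\end{proof}

\begin{lemma}\label{factor}
Let $X$ be a $B$-matrix of size $ln\times mn$ with $\ur(X)\leq\kappa n$. Then $\Delta_X$ is divisible by a form of degree $\delta:=\kappa n\binom{\kappa-2}{m-2}$.
\end{lemma}

\begin{proof}
The products of a form of degree $\delta$ and a form of degree $n\kappa\rho-\delta$ make up a closed set, namely the cone over the image of a product of two projective spaces. So we may assume $X=\sum_{k=1}^{\kappa n}a_k\ot b_k\ot c_k$, with every $b_k\neq0$.

Let $\Omega\subset\Hom(B,Q)$ be the open set where every $\phi(b_k)$ is nonzero. Its complement has codimension $\kappa\geq2$. Let $E_k$ be the vector bundle of rank $\kappa-1$ on $\Omega$ with fiber $Q/\langle\phi(b_k)\rangle$. Over $\Omega$, the map $K_X(\phi)$ is the composition
$$
\BC^{ln}\ot\Lambda^{m-1}Q\ \xrightarrow{\ F\ }\ \bigoplus_{k=1}^{\kappa n}\Lambda^{m-1}E_k\ \xrightarrow{\ G\ }\ \BC^{mn}\ot\Lambda^mQ,
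$$
where $F(v\ot\omega)=\big((v\cdot a_k)\,\omega \bmod \phi(b_k)\big)_k$ and $G\big((\omega_k)_k\big)=\sum_kc_k\ot\phi(b_k)\wedge\omega_k$. All three bundles have rank $n\kappa\rho$.

Wedging with $\phi(b_k)$ identifies $\det E_k$ with the trivial line bundle with fiber $\Lambda^\kappa Q=\BC$. Moreover $\det\Lambda^{m-1}E_k$ is the $\binom{\kappa-2}{m-2}$-th power of $\det E_k$. In these trivializations, $\det F$ and $\det G$ are regular functions on $\Omega$ with product $\Delta_X$. They extend to polynomials on $\Hom(B,Q)$, by the codimension of the complement. Replacing $\phi$ by $\lambda\phi$ does not change $F$, and it multiplies the trivialization of each $\det E_k$ by $\lambda$. So $\det F$ is homogeneous of degree $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{divthm}]
Suppose $\ur(\Mnlm)\leq\kappa n$. By Lemma \ref{factor}, $\Delta_Y^n$ has a factor of degree $\delta$. By Lemma \ref{chow} this factor is a scalar times a power of $\Delta_Y$, so $\kappa\rho$ divides $\delta$. But
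$$
\frac{\delta}{\kappa\rho}=n\binom{\kappa-2}{m-2}\Big/\binom{\kappa-1}{m-1}=\frac{(m-1)n}{l+m-2}.\qedhere
$$
\end{proof}

In summary, for fixed $l,m\geq2$ the sequence $\ur(\Mnlm)-(l+m-1)n$ is nonnegative and bounded, and it is positive for infinitely many $n$. Its maximum is at least $(l-1)(m-1)$, the value at $n=1$, and at most $(2l+2m)^{l+m-1}$. The arguments here do not determine this maximum, and they do not decide for which $n$ the sequence vanishes.

\end{document}
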